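\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,a4wide}

\def\R{\mathbb R}
\def\P{\mathbb P}
\def\cR{\mathcal R}
\def\cU{\mathcal U}
\def\cG{\mathcal G}
\def\cP{\mathcal P}
\def\mm{\mathfrak m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[The Bochi--Viana dichotomy fails for geodesic flows]{The Bochi--Viana dichotomy fails for Riemannian geodesic flows in dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that on a closed manifold of dimension $n\geq 3$, an open and dense set of $C^2$ metrics of negative curvature has simple Lyapunov spectrum for the Liouville measure. We deduce that the theorem of Bochi and Viana, by which the Oseledets splitting of a $C^1$-generic conservative map is trivial or dominated, is false for geodesic flows of $C^2$ Riemannian metrics in every dimension $n\geq3$.
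\end{abstract}

\maketitle

\section{Introduction}

In 1983, Ricardo Ma\~n\'e announced that a $C^1$-generic area-preserving diffeomorphism of a closed surface is Anosov or has zero Lyapunov exponents almost everywhere (see \cite{mane}). This was proved by Bochi \cite{bochi02}. Bochi and Viana \cite{bv} then found the statement that holds in all dimensions: for a $C^1$-generic volume-preserving diffeomorphism, \emph{the Oseledets splitting along almost every orbit is trivial or dominated}. The same dichotomy holds for symplectic diffeomorphisms (see \cite{bochi10}) and for Hamiltonian flows with two degrees of freedom (see \cite{bld}). The proofs perturb the derivative along an orbit segment, as in Franks' lemma \cite{franks}, and do so along enough segments to catch most orbits.

For geodesic flows, the corresponding topology is the $C^2$ topology on metrics. Franks' lemma is available there by the work of Contreras and Paternain \cite{cp}, Contreras \cite{contreras}, Visscher \cite{visscher}, Lazrag \cite{lazrag}, and Lazrag, Rifford and Ruggiero \cite{lrr}. A change of metric affects every geodesic that meets its support, but the support can be made to avoid finitely many given transverse segments (see \cite[Proposition 1.2]{lazrag}). One would like to pass from finitely many geodesics to a set of positive measure, and so obtain the dichotomy for Riemannian metrics. We show that in dimension at least three the dichotomy is false.\\

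Let $M$ be a closed manifold of dimension $n\geq3$, and set $m=n-1$. Denote by $\cR(M)$ the set of $C^2$ Riemannian metrics of negative sectional curvature on $M$, with the $C^2$ topology. For $g\in\cR(M)$, the geodesic flow $\phi_t$ is a $C^1$ Anosov flow on the unit tangent bundle $SM$, with stable and unstable bundles $E^s,E^u$ of rank $m$. It preserves the Liouville probability measure $\mu$. This measure is ergodic (at this regularity, see Corollary \ref{cor:join}), so the Lyapunov exponents on $E^u$ are constants
$$
\lambda_1(g)\geq\cdots\geq\lambda_m(g)>0 .
$$
Those on $E^s$ are their opposites. The Oseledets splitting of $E^u\oplus E^s$ is \emph{trivial} if it has a single summand. It is \emph{dominated} along an orbit if there is $T>0$ such that $|D\phi_TX|\geq2|D\phi_TY|$ at every point of the orbit, whenever $X,Y$ are unit vectors in two Oseledets spaces and $X$ has the larger exponent.

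\begin{theorem}\label{thm1}
Let $M$ be a closed manifold of dimension $n\geq3$. There is an open and dense subset of $\cR(M)$ on which
$$
\lambda_1(g)>\lambda_2(g)>\cdots>\lambda_{n-1}(g),
$$
and on which the gaps $\lambda_k-\lambda_{k+1}$ are locally bounded away from zero.
\end{theorem}

Let $\mathcal N(M)$ be the set of metrics in $\cR(M)$ whose Oseledets splitting is neither trivial nor dominated along $\mu$-almost every orbit.

\begin{theorem}\label{thm2}
Let $M$ be a closed manifold of dimension $n\geq3$.
\begin{enumerate}[(i)]
\item If $n\neq4,8$, then $\mathcal N(M)$ contains an open and dense subset of $\cR(M)$.
\item If $M$ carries a metric of constant negative curvature, then $\mathcal N(M)$ has nonempty interior, whatever the value of $n$.
\end{enumerate}
\end{theorem}

The contrast is sharpest for odd $n$. Then $E^u$ has no nontrivial continuous splitting, so the dichotomy would force all the positive exponents of a generic metric in $\cR(M)$ to be equal. By Theorem \ref{thm1} they are all distinct. Our results do not concern surfaces. Nor do they contradict the weaker statement that almost every orbit has zero exponents or carries \emph{some} dominated splitting, which is obvious in negative curvature.

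Simplicity is known in higher regularity. Bonatti and Viana \cite{bonatti} gave a criterion for H\"older cocycles, and Mitsutani \cite{mitsutani} proved simplicity for an open and dense set of $1/4$-pinched metrics of class $C^r$, $r\geq3$. Butler \cite{butler} showed that a smooth pinched metric whose positive exponents are all equal has constant curvature. Such results concern a meagre subset of $\cR(M)$ and are compatible with the dichotomy. Indeed, for general conservative systems a gap without domination can be present for smooth systems and still be closed by a $C^1$-small perturbation.\\

Our purpose is to exhibit a constraint which is special to Riemannian metrics. The curvature is a tensor on $M$, and integrating it along geodesics gains regularity on $SM$, as in the velocity averaging lemmas of kinetic theory (see \cite{glps}). Consequently $E^u$ is H\"older continuous outside a set of small measure, with constants that depend only on $C^2$ data. This is enough to run the invariance principle of Ledrappier \cite{ledrappier}, along the lines of Viana \cite{viana} and Avila and Viana \cite{av}, and to pass its conclusion to $C^2$ limits. When the limit is smooth, that conclusion can be destroyed by Franks' lemma along finitely many homoclinic geodesics.

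In Section 2 we prove the uniform estimates for $C^2$ metrics. Section 3 contains the proof of Theorem \ref{thm1}, and Section 4 that of Theorem \ref{thm2}.

\section{Preliminaries on geodesic flows of $C^2$ metrics}

Fix a metric in $\cR(M)$ and a small neighborhood $\cU$ of it, on which the sectional curvatures lie in a compact subinterval of $(-b^2,-a^2)$, with $0<a<b$. We shall shrink $\cU$ once, in the proof of Proposition \ref{prop:swap}. \emph{All constants in this section are independent of $g\in\cU$.} Subscripts indicate what else they depend on.

\subsection{The Riccati equation}

We recall some standard facts (see \cite{ballmann,hi}). Let $\gamma_v$ be the geodesic with initial vector $v$. Parallel transport lifts $\phi_t$ to a flow, also written $\phi_t$, on the orthonormal frames $z=(v,e_1,\ldots,e_m)$. Distances between frames or vectors are measured with a fixed smooth background metric. The Christoffel symbols are bounded in $C^1$, so
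\begin{equation}\label{eq:lip}
d(\phi_tz,\phi_tz')\leq Ce^{L|t|}d(z,z').
\end{equation}
Let $R(z)$ be the matrix of $R(\cdot,v)v$ in the basis $(e_i)$. Along each orbit, the equation $U'+U^2+R=0$ has a unique symmetric solution with $a\leq U\leq b$. It defines a matrix $U(z)$, continuous in $(g,z)$.

We identify $E^u_v$ with the space $E^u_{\gamma_v}$ of normal Jacobi fields that tend to zero at $-\infty$, that is, with the solutions of $J'=UJ$. It is normed by $|J(0)|$. The flip $v\mapsto-v$ preserves $\mu$ and exchanges $E^u$ and $E^s$. The Wronskian is an invariant perfect pairing between $E^u$ and $E^s$, bounded together with its inverse. We write $\langle\cdot,\cdot\rangle$ for the induced pairings of tensors.

Suppose that $w$ lies in the strong unstable leaf of $v$, at leaf distance at most $D$. For each frame $z$ over $v$ there is a unique frame $z'$ over $w$, called \emph{asymptotic} to $z$, such that
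\begin{equation}\label{eq:asym}
d(\phi_{-t}z,\phi_{-t}z')\leq C_De^{-at}\qquad\forall t\geq0.
\end{equation}

Finally, let $U_1,U_2$ be solutions as above for two matrix functions $R_1,R_2$ with values in $[-b^2,-a^2]$. Let $Y_i'=U_iY_i$ and $Y_i(0)=I$. Then $(Y_1^*(U_1-U_2)Y_2)'=-Y_1^*(R_1-R_2)Y_2$, whence
\begin{equation}\label{eq:ric}
U_1(0)-U_2(0)=-\int_{-\infty}^0Y_1^*(R_1-R_2)Y_2\,dt,\qquad |Y_i(t)|\leq e^{at}\quad (t\leq0).
\end{equation}

\subsection{An averaging estimate}

Fix a finite atlas and a subordinate partition of unity. In a chart, $r_\rho$ denotes the mollification of a function $r$ at scale $\rho\leq\rho_0$, with $\rho_0$ small.

\begin{lemma}\label{lem:av}
Let $r$ be a function on a chart with $|r|\leq1$, let $\vartheta$ be the cutoff of that chart, and set $f=\vartheta\,(r-r_\rho)$ and $\delta=\rho^{1/3}$. Then
$$
\Bigl\|\frac1\delta\int_0^\delta f(\gamma_v(t))\,dt\Bigr\|_{L^2(\mu)}\leq C\rho^{1/4}.
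$$
\end{lemma}

\begin{proof}
By invariance of $\mu$, the square of the norm is
$$
\frac2{\delta^2}\int_{SM}\int_0^\delta(\delta-t)f(\gamma_v(0))f(\gamma_v(t))\,dt\,d\mu(v).
$$
In polar coordinates the volume element is $t^m(1+O(t^2))\,dt\,dv$. Up to a normalizing factor and an error $O(\delta^2)$, this expression is therefore
$$
\frac1{\delta^2}\iint f(x)f(y)\,\frac{(\delta-d(x,y))_+}{d(x,y)^m}\,d\vol(y)\,d\vol(x).
$$
For fixed $x$, write the inner integral in the chart as $\int k\,(r-r_\rho)\,dy$. With $d=d(x,y)$, the kernel $k$ is supported in $\{d\leq\delta\}$ and satisfies $|k|\leq C\delta d^{-m}$ and $|\nabla k|\leq C\delta d^{-m-1}$. Since $\dim M=m+1$, we get $\|k(\cdot+y_0)-k\|_{L^1}\leq C\delta\rho|\log\rho|$ for $|y_0|\leq\rho$. Moving the mollifier onto $k$ gives the same bound for the inner integral. So the square of the norm is at most $C(\delta^2+\rho|\log\rho|/\delta)\leq C\rho^{1/2}$.
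\end{proof}

Mollify the components of the $(0,4)$ curvature tensor in each chart, and sum with the partition of unity. The resulting tensor $R_\rho$ is bounded and $C/\rho$-Lipschitz. Its sectional curvatures lie in $[-b^2,-a^2]$ if $\rho_0$ is small. Let $U_\rho$ be the solution of $U_\rho'+U_\rho^2+R_\rho=0$ along the geodesics of $g$ with $a\leq U_\rho\leq b$.

\begin{proposition}\label{prop:U}
With $\theta=\min(1,a/L)$, we have
\begin{enumerate}[(i)]
\item $\|U-U_\rho\|_{L^1(\mu)}\leq C\rho^{1/4}$;
\item $|U_\rho(z)-U_\rho(z')|\leq C\,(d(z,z')/\rho)^\theta$;
\item $\sup|U-U_\rho|\leq C\sup|R-R_\rho|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (iii) is immediate from (\ref{eq:ric}). So is (ii), since (\ref{eq:lip}) gives
$$
|R_\rho(\phi_tz)-R_\rho(\phi_tz')|\leq C\bigl(e^{L|t|}d(z,z')/\rho\bigr)^\theta .
$$
By (\ref{eq:ric}) again, each entry of $U-U_\rho$ is a finite sum of integrals $\int_{-\infty}^0f(\gamma_v(t))\,q(t)\,dt$. Here $f$ is as in Lemma \ref{lem:av}, and the weight $q$ depends on $z$ but satisfies $|q|+|q'|\leq Ce^{2at}$. Cut the half-line into intervals of length $\delta$ and freeze $q$ on each of them. The error is $O(\delta)$. The lemma and the invariance of $\mu$ then give (i).
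\end{proof}

For $1\leq k\leq m$ and $l\geq1$, let $B_l(z)$ be the $k$-th exterior power of the solution operator of $J'=UJ$ from time $-l$ to time $-l+1$, along the orbit of $z$. The next estimate comes from a pointwise inequality in the style of Haj{\l}asz \cite{hajlasz}.

\begin{corollary}\label{cor:G}
There is $\beta\in(0,a)$ such that each $g\in\cU$ admits a Borel function $G:SM\to[1,\infty]$ with
$$
\int G\,d\mu\leq C,\qquad G(-v)=G(v),\qquad G(\phi_tv)\leq e^{\beta|t|}G(v),
$$
and with the following property. If $v,w$ lie on one strong unstable leaf at leaf distance at most $D$, and $z,z'$ are asymptotic frames over them, then
\begin{equation}\label{eq:B}
|B_l(z)-B_l(z')|\leq C_D\bigl(G(v)+G(w)\bigr)e^{-\beta l}\qquad\forall l\geq1.
\end{equation}
\end{corollary}

\begin{proof}
Set $G_0=1+\sum_\rho\rho^{-1/8}|U-U_\rho|$, where the sum is over dyadic $\rho\leq\rho_0$. By (i), $\int G_0\,d\mu\leq C$. Let $z,z'$ be any two frames, over $v$ and $w$. Applying (ii) with $\rho$ comparable to $d(z,z')^{1/2}$ gives
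$$
|U(z)-U(z')|\leq C\,d(z,z')^\alpha\bigl(G_0(v)+G_0(w)\bigr),\qquad\alpha=\min(1/16,\theta/2).
$$
Let $\beta=\alpha a/2$ and
$$
G(v)=1+\int_\R e^{-\beta|t|}\bigl(G_0(\phi_tv)+G_0(-\phi_tv)\bigr)\,dt.
$$
The first three properties are clear. The left side of (\ref{eq:B}) is at most a constant times $\int_{l-1}^l|U(\phi_{-t}z)-U(\phi_{-t}z')|\,dt$, so (\ref{eq:asym}) gives the last one.
\end{proof}

\subsection{Exchanging the endpoints of two geodesics}

Fix a point $o$ in the universal cover $\widetilde M$, and let $\Gamma=\pi_1(M)$. Let $\cG$ be the space of oriented geodesics of $\widetilde M$, each parametrized so that $\gamma(0)$ is its closest point to $o$. Let $\cG_D$ consist of those with $d(o,\gamma)\leq D$. The lift of $\mu$ is $d\nu(\gamma)\,dt$ for a measure $\nu$ on $\cG$.

Write $\gamma*\gamma'$ for the geodesic from $\gamma(-\infty)$ to $\gamma'(+\infty)$, when these points differ. Let $\cP_D$ be the set of pairs $(\gamma,\gamma')$ such that $\gamma$, $\gamma'$, $\gamma*\gamma'$ and $\gamma'*\gamma$ all belong to $\cG_D$. The map $\mathcal S(\gamma,\gamma')=(\gamma*\gamma',\gamma'*\gamma)$ is an involution of $\cP_D$. The following is a uniform substitute for the absolute continuity of the invariant foliations.

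\begin{proposition}\label{prop:swap}
If $\cU$ is small enough, then for every $D$ and every Borel set $Z\subset\cG_D$,
$$
(\nu\times\nu)\bigl\{(\gamma,\gamma')\in\cP_D\,|\,\gamma*\gamma'\in Z\bigr\}\leq C_D\,\nu(Z)^{1/4}.
$$
\end{proposition}

\begin{proof}
Let $u=\tr U$, and let $u_l=\tr U_{\rho_l}$ with $\rho_l=\rho_0e^{-al/2}$. Suppose that the footpoint of $w\in S\widetilde M$ is at distance $l+s$ from $o$, with $l$ an integer and $0\leq s<1$. We set
$$
\tilde u(w)=(1-s)u_l(w)+su_{l+1}(w),\qquad \kappa=u-\tilde u,\qquad E(\gamma)=\int_\R|\kappa(\dot\gamma(t))|\,dt .
$$

\emph{Step 1: $\int_{\cG_D}e^{2E}d\nu\leq C_D$.} For $\gamma\in\cG_D$, the distance $d(o,\gamma(t))$ differs from $|t|$ by at most $D$. So Proposition \ref{prop:U}(i) and the invariance of $\mu$ give
$$
\int_{\cG_D}\int_i^{i+1}|\kappa(\dot\gamma(t))|\,dt\,d\nu\leq C_De^{-a|i|/8}\qquad\forall i\in\mathbb Z .
$$
The curvature of the metric around which $\cU$ was chosen is uniformly continuous. By Proposition \ref{prop:U}(iii), we can therefore shrink $\cU$ so that $\sup|u-u_l|\leq a/64$ for all $g\in\cU$ and all $l$ larger than a constant. Then $E_t:=\int_{-t}^t|\kappa(\dot\gamma)|\leq C_D+at/32$, and
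$$
e^{2E}=1+2\int_0^\infty e^{2E_t}\,dE_t\leq1+C_D\int_\R e^{a|t|/16}|\kappa(\dot\gamma(t))|\,dt .
$$
The claim follows by integration. In particular $\Phi(\gamma)=\int_\R\kappa(\dot\gamma(t))\,dt$ is defined $\nu$-almost everywhere. We set $\tilde\nu=e^\Phi\nu$.

\emph{Step 2: $\mathcal S_*(\tilde\nu\times\tilde\nu)\leq C_D\,\tilde\nu\times\tilde\nu$ on $\cP_D$.} Let $I(x,y)$ be the integral of $\tilde u$ along the geodesic segment from $x$ to $y$. Suppose that this segment passes within distance $D+2$ of $o$. At distance $l$ from $o$, its tangent vectors are $C_De^{-al}$-close to the corresponding ones of $[x,o]$ or $[o,y]$. By Proposition \ref{prop:U}(ii), the values of $\tilde u$ there differ by at most $C_De^{-\theta al/2}$. Hence
\begin{equation}\label{eq:I}
|I(x,y)-I(x,o)-I(o,y)|\leq C_D .
\end{equation}
Let $A_T=\{x\,|\,T\leq d(o,x)\leq T+1\}$, and let
$$
Q_T=e^{-I(x,y)}\,d\vol(x)\,d\vol(y)\qquad\mbox{on }A_T\times A_T.
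$$
Consider the exchange $(x,y,x',y')\mapsto(x,y',x',y)$, on the set where the four segments involved pass within $D+2$ of $o$. By (\ref{eq:I}), it changes the density of $Q_T\times Q_T$ by a factor at most $C_D$.

Now write $x=\gamma(s)$ and $y=\gamma(t)$, with $s<0<t$. Up to a normalizing constant, polar coordinates give $d\vol\,d\vol=\det Y(t)\,d\nu\,ds\,dt$, where $Y$ is the Jacobi tensor with $Y(s)=0$ and $Y'(s)=I$. The matrix $Y'Y^{-1}$ solves the same Riccati equation as $U$. By the identity preceding (\ref{eq:ric}), it differs from $U$ by $O(e^{-2a(t-s)})$ for $t\geq s+1$. Thus $\det Y(t)$ is comparable to $\exp\int_s^tu$, and $Q_T$ is comparable to
$$
\exp\Bigl(\int_s^t\kappa(\dot\gamma)\Bigr)\,d\nu(\gamma)\,ds\,dt,
$$
with uniform constants.

For $\gamma\in\cG_{D+2}$ and $T$ large, the admissible pairs $(s,t)$ form a set of area comparable to $1$. As $T\to\infty$, the density above tends to $e^\Phi$ and is dominated by $e^E$. Moreover, the exchange of $y$ and $y'$ converges to $\mathcal S$, uniformly on $\cP_{D+1}$. So for every continuous $F\geq0$ with compact support in the interior of $\cP_{D+1}$,
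$$
\int F\circ\mathcal S\;d\tilde\nu\,d\tilde\nu\leq C_D\int F\,d\tilde\nu\,d\tilde\nu .
$$
This proves the claim.

\emph{Step 3.} Let $Z'$ be the set in the statement, so that $\mathcal S(Z')\subset Z\times\cG_D$. The two previous steps and two applications of the Cauchy--Schwarz inequality give
$$
(\nu\times\nu)(Z')\leq C_D(\tilde\nu\times\tilde\nu)(Z')^{1/2}\leq C_D\,\tilde\nu(Z)^{1/2}\leq C_D\,\nu(Z)^{1/4}.\qedhere
$$
\end{proof}

Fix a bounded fundamental domain in $\widetilde M$. Let $v,v'$ be independent random unit vectors over it, each with law $\mu$. For $h\in\Gamma$, set
$$
\gamma_h=\gamma_v*h\gamma_{v'} .
$$

\begin{corollary}\label{cor:join}
For each $h\in\Gamma$, the geodesic $\gamma_h$ is almost surely defined, and its law is absolutely continuous with respect to $\nu$. As $K\to\infty$, the probability that
$$
d(o,\gamma_h)+G(\dot\gamma_h(0))>K
$$
tends to zero, uniformly in $g\in\cU$. Furthermore, $\mu$ is ergodic.
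\end{corollary}

\begin{proof}
The laws of $\gamma_v$ and $h\gamma_{v'}$ are bounded by $C\nu$ and supported in a fixed $\cG_D$, which depends on $h$. Given $v'$ and the footpoint $x$ of $v$, the vector $v$ is uniformly distributed. So, outside an event of probability $O(\epsilon)$, both $v$ and $-v$ make angles at least $\epsilon$ with the directions from $x$ to the endpoints of $h\gamma_{v'}$. By comparison, $(\gamma_v,h\gamma_{v'})$ then lies in $\cP_D$ for some $D=D(\epsilon,h)$. The first two assertions now follow from Proposition \ref{prop:swap}, since $\int_{\cG_D}G(\dot\gamma(0))\,d\nu\leq C_D$.

The last one is Hopf's argument. The backward and forward averages $f^-,f^+$ of a continuous function on $SM$ depend only on the backward and forward endpoints respectively, and they agree $\nu$-almost everywhere. Thus $f^-(\gamma_v)=f^-(\gamma_{\rm id})=f^+(\gamma_{\rm id})=f^+(\gamma_{v'})$ almost surely. By independence, these averages are almost everywhere constant.
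\end{proof}

\subsection{Holonomies}

Set $\varepsilon=\beta/10$. For a sequence $(B_l)_{l\geq1}$ of automorphisms of a Euclidean space, write $B_{i,l}=B_{i+1}\cdots B_l$. Given $\chi\geq0$, $N\geq2$ and a subspace $T$, we consider the conditions
\begin{equation}\label{eq:reg}
|B_{i,l}|\leq Ne^{\chi(l-i)+\varepsilon l},\qquad|B_{0,l}^{-1}X|\leq Ne^{-\chi l+\varepsilon l}|X|\qquad(0\leq i\leq l,\ X\in T).
\end{equation}

\begin{lemma}\label{lem:hol}
Let $(B_l)$ and $(B'_l)$ be bounded by $C$, together with their inverses. Assume (\ref{eq:reg}), and assume that $|B'_l-B_l|\leq Ke^{-\beta l}$ with $K\geq1$. Then:
\begin{enumerate}[(i)]
\item $|B'_{i,l}|\leq C_{N,K}\,e^{\chi(l-i)+\varepsilon l}$;
\item for $X\in T$ the limit $HX=\lim_lB'_{0,l}B_{0,l}^{-1}X$ exists, and the error at step $l$ is at most $C_{N,K}\,e^{-\beta l/2}|X|$;
\item $HX$ is the only vector $X'$ with $|(B'_{0,l})^{-1}X'-B_{0,l}^{-1}X|=O(e^{-(\chi+\beta/2)l})$;
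\item $\bigl|\log(|HX|/|X|)\bigr|\leq C\log(NK)$ for $X\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $B'_j=B_j+(B'_j-B_j)$, expand the product $B'_{i,l}$, and apply (\ref{eq:reg}) to each block of consecutive factors $B_j$. This gives
$$
|B'_{i,l}|\leq N\Pi_i\,e^{\chi(l-i)+\varepsilon l},\qquad\Pi_i=\prod_{j>i}\bigl(1+NKe^{(\varepsilon-\beta)j}\bigr),
$$
which is (i). Let $X_l=B_{0,l}^{-1}X$. For $l>i$,
$$
|B'_{i,l}X_l-B'_{i,l-1}X_{l-1}|=|B'_{i,l-1}(B'_l-B_l)X_l|\leq N^2K\Pi_i\,e^{-\chi i}e^{(2\varepsilon-\beta)l}|X|.
$$
Taking $i=0$ proves (ii). In general, $X'_i=\lim_lB'_{i,l}X_l$ equals $(B'_{0,i})^{-1}HX$, and
$$
|X'_i-X_i|\leq CN^2K\Pi_i\,e^{-(\chi+\beta-2\varepsilon)i}|X| .
$$
This gives the estimate in (iii), and uniqueness follows from (i). Finally, (\ref{eq:reg}) implies $|X_i|\geq N^{-1}e^{-(\chi+\varepsilon)i}|X|$. So for some $i\leq C\log(NK)$ we have $\Pi_i\leq2$ and $|X'_i-X_i|\leq|X_i|/2$. Item (iv) follows.
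\end{proof}

\section{Proof of Theorem 1.1}

We keep the neighborhood $\cU$ of Section 2. We first show that a multiple exponent produces a linear relation. We then show that this relation survives in smooth limits, and finally that most smooth metrics admit no such relation.

\subsection{Metrics with a multiple exponent}

Say that $g\in\cU$ has \emph{type $k$} if $k$ is the smallest index with $\lambda_k=\lambda_{k+1}$. Fix such a metric. Let $T^u\subset\Lambda^kE^u$ be the Oseledets space of the top exponent $\chi=\lambda_1+\cdots+\lambda_k$. Its dimension $d\geq2$ is the multiplicity of $\lambda_k$. Its elements are decomposable: they are the products $X_1\wedge\cdots\wedge X_{k-1}\wedge X$, where the $X_i$ span the first $k-1$ Oseledets lines and $X$ has exponent $\lambda_k$. Let $T^s\subset\Lambda^kE^s$ be the image of $T^u$ under the flip. It is the Oseledets space of exponent $-\chi$, and the pairing identifies it with the dual of $T^u$.

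Call a geodesic, or any of its tangent vectors, \emph{good} if it is Oseledets regular with the exponents of $\mu$ and $G$ is finite along it. Almost every geodesic is good. At a good vector $v$, the sequence $B_l(z)$ satisfies (\ref{eq:reg}) with $T=T^u_v$ for some $N\geq2$. Let $N(v)$ be the least such constant.

Let $\gamma,\gamma'$ be good geodesics with the same backward endpoint. In asymptotic frames, Corollary \ref{cor:G} and Lemma \ref{lem:hol} define an injective linear map on $T^u_\gamma$. By item (iii) of the lemma, the vectors in its image decay in the past at the top rate $\chi$. So it is an isomorphism
$$
H^u_{\gamma,\gamma'}:T^u_\gamma\longrightarrow T^u_{\gamma'}.
$$
The same item shows that $H^u$ does not depend on the origin of time, and that $H^u_{\gamma',\gamma''}H^u_{\gamma,\gamma'}=H^u_{\gamma,\gamma''}$. In the same way we get $H^s_{\gamma,\gamma'}:T^s_\gamma\to T^s_{\gamma'}$ for good geodesics with the same forward endpoint. We let $H^s$ act on $T^u$ by its inverse adjoint. Both families are $\Gamma$-equivariant.

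We shall use the following result (see \cite{ledrappier}, and also \cite{viana,av}).

\begin{theorem}[Ledrappier]\label{thm:led}
Let $F$ be an automorphism of a Lebesgue probability space. Let $\mathcal B$ be a $\sigma$-algebra such that $F^{-1}\mathcal B\subset\mathcal B$ and such that the $F^l\mathcal B$, $l\geq0$, generate. Let $A$ be a $\mathcal B$-measurable cocycle in $GL_d(\R)$, with $\log|A^{\pm1}|$ integrable, whose extremal exponents coincide almost everywhere. Then every measurable family of probability measures on $\P(\R^d)$ satisfying $A(x)_*\mm_x=\mm_{Fx}$ is $\mathcal B$-measurable mod $0$.
\end{theorem}

\begin{proposition}\label{prop:inv}
There are a $\Gamma$-invariant set of good geodesics of full $\nu$-measure and, on this set, a $\Gamma$-equivariant family of probability measures $\mm_\gamma$ on $\P(T^u_\gamma)$ which is invariant under $H^u$ and $H^s$.
\end{proposition}

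\begin{proof}
By the Markov--Kakutani theorem, there is a flow-invariant measurable family of probability measures $\mm_v$ on $\P(T^u_v)$ over $(SM,\mu)$. By Fubini's theorem we may regard it as a function of the geodesic.

Take a measurable partition $\zeta$ of $SM$ into subsets of strong unstable leaves, of leaf diameter at most $1$, such that almost everywhere
\begin{equation}\label{eq:zeta}
\phi_{-1}(\zeta(v))\subset\zeta(\phi_{-1}v),\qquad\bigcup_{l\geq0}\phi_l\bigl(\zeta(\phi_{-l}v)\bigr)=W^u(v)
\end{equation}
(see \cite{ls}, and \cite{yang} for expanding foliations of $C^1$ maps). Choose measurably a good point $r(v)$ in almost every atom $\zeta(v)$. Let $\Omega_K$ be the union of the atoms where $N(r)\leq K$ and $G(r)\leq K$. Let $F(v)=\phi_{-n(v)}v$ be the first return map of $\phi_{-1}$ to $\Omega_K$. The return time $n(v)$ is constant on atoms. The map $F$ sends atoms into atoms and contracts them, so the $\sigma$-algebra of $\zeta$ satisfies the assumptions of Theorem \ref{thm:led}.

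Identify $T^u_v$ with $T^u_{r(v)}$ by $H^u$, and choose an orthonormal basis of the latter space. The cocycle over $F$ becomes
$$
A(v)=H^u_{\phi_{-n(v)}r(v),\,r(Fv)}\circ D\phi_{-n(v)}\big|_{T^u_{r(v)}},
$$
which is constant on atoms. The two points in the subscript lie in one atom. The second has $N\leq K$ and $G\leq K$, and the first has $G\leq Ke^{\beta n(v)}$. By (\ref{eq:B}) and Lemma \ref{lem:hol}(iv), applied from the second point, $\log|A(v)^{\pm1}|\leq C_Kn(v)$. This is integrable by Kac's lemma. The cocycle $A$ is measurably cohomologous to the one induced by $D\phi_{-1}$ on $T^u$, so it has a single exponent.

Theorem \ref{thm:led} shows that $\mm$ is $H^u$-invariant on the atoms of $\Omega_K$, mod $0$. Let $K\to\infty$ and use (\ref{eq:zeta}). We obtain a set of full measure in $SM$ such that $H^u$ preserves $\mm$ between any two of its points on the same strong unstable leaf. Keep the good geodesics almost all of whose tangent vectors lie in this set. Two of them with the same backward endpoint have tangent vectors in this set on a common strong unstable leaf. This proves the invariance under $H^u$.

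The same argument with time reversed, applied to the same family $\mm$, gives the invariance under $H^s$.
\end{proof}

\begin{proposition}\label{prop:rel}
For almost every pair $(v,v')$ there are unit tensors $\sigma\in\Sym^2T^u_v$ and $\tau\in\Sym^2T^s_{v'}$ such that
\begin{equation}\label{eq:rel}
\bigl\langle H^s_{h\gamma_{v'},\gamma_h}(h\tau),\,H^u_{\gamma_v,\gamma_h}\sigma\bigr\rangle=0\qquad\forall h\in\Gamma .
\end{equation}
\end{proposition}

\begin{proof}
By Corollary \ref{cor:join}, almost surely $\gamma_v$, $\gamma_{v'}$ and all the $\gamma_h$ lie in the set given by Proposition \ref{prop:inv}. Each of the maps
$$
L_h=h^{-1}\circ H^s_{\gamma_h,h\gamma_{v'}}\circ H^u_{\gamma_v,\gamma_h}:T^u_v\longrightarrow T^u_{v'}
$$
then sends $\mm_v$ to $\mm_{v'}$. So $L_h\in L_{\rm id}\,S$, where $S\subset GL(T^u_v)$ is the stabilizer of $\mm_v$.

We claim that $S$ preserves a subspace $0\neq Z\subsetneq\Sym^2T^u_v$. If $S$ is relatively compact modulo scalars, it preserves the line spanned by a positive definite tensor. Otherwise, by Furstenberg's lemma (see \cite[Lemma 3.2.1]{zimmer}), $\mm_v$ is supported in the union of two hyperplanes. Let $Z$ be spanned by the tensors $X\otimes X$ with $[X]$ in the support of $\mm_v$. It is invariant and nonzero, and it is annihilated by a product of two nonzero linear forms. This proves the claim.

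It remains to take $\sigma$ in $Z$ and $\tau$ in the annihilator of $L_{\rm id}Z$.
\end{proof}

\subsection{Passing to a smooth limit}

For a vector space $E$ of dimension $m$, let $V_k(E)\subset\Lambda^kE\otimes\Lambda^kE$ be the span of the squares of decomposable $k$-vectors. It is generated by a highest weight vector, so it is an irreducible representation of $GL(E)$. Its dual is $V_k(E^*)$. The tensors of Proposition \ref{prop:rel} lie in $V_k(E^u)$ and $V_k(E^s)$.

\begin{definition}
Let $g\in\cR(M)$ be smooth and let $1\leq k<m$. An \emph{orthogonal pair} of degree $k$ consists of an open disc $\Delta^u$ in a strong unstable leaf, an open disc $\Delta^s$ in a strong stable leaf, and nowhere vanishing smooth sections $\sigma$ of $V_k(E^u)$ over $\Delta^u$ and $\tau$ of $V_k(E^s)$ over $\Delta^s$, such that
$$
\bigl\langle\tau(\phi_tw),D\phi_t\,\sigma(w)\bigr\rangle=0\qquad\mbox{whenever }w\in\Delta^u,\ t>0,\ \phi_tw\in\Delta^s .
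$$
\end{definition}

Let $\mathcal F_{k,N}$ be the set of metrics in $\cU$ of type $k$ with $\mu\{v\,|\,N(v)\leq N\}\geq1/2$.

\begin{proposition}\label{prop:limit}
Every smooth metric $g\in\cU$ in the $C^2$ closure of $\mathcal F_{k,N}$ has an orthogonal pair of degree $k$.
\end{proposition}

\begin{proof}
Let $g_j\in\mathcal F_{k,N}$ tend to $g$. For each $g_j$, the event $\{N(v)\leq N,\ N(-v')\leq N\}$ has probability at least $1/4$. By Corollaries \ref{cor:G} and \ref{cor:join}, there are constants $K_0$ and $K_h$, $h\in\Gamma$, \emph{independent of $j$}, such that the inequalities
\begin{equation}\label{eq:K}
G(v)+G(v')\leq K_0,\qquad d(o,\gamma_h)+G(\dot\gamma_h(0))\leq K_h\quad\forall h\in\Gamma
\end{equation}
hold simultaneously with probability at least $7/8$. So for each $j$ we can pick a pair $(v_j,v'_j)$ satisfying all these conditions, and tensors $\sigma_j,\tau_j$ satisfying (\ref{eq:rel}).

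Pass to a subsequence along which $v_j,v'_j,\sigma_j,\tau_j$ converge, to $v,v',\sigma,\tau$. We may also assume that frames over $v_j$ and $v'_j$, the exponents $\chi_j$, and the spaces $T^u_{v_j}$ and $T^s_{v'_j}$ converge. Let $\chi$ and $T$ be the limits of $\chi_j$ and $T^u_{v_j}$. Each $B_l$ is continuous in $(g,z)$, so (\ref{eq:reg}) holds for $g$ at $v$ with this $\chi$ and this $T$. The same is true at $-v'$, with the limit of $T^s_{v'_j}$.

Let $\Delta^u$ be a small disc around $v$ in its strong unstable leaf. For $w\in\Delta^u$, write $B_l(w)$ for the matrices computed in the frame asymptotic to the one over $v$. Since $g$ is smooth, the strong unstable leaves of the frame flow are uniformly smooth, and $U$ is uniformly smooth along them. Hence $B_l(w)-B_l(v)$ is $O(e^{-al})$ in every norm $C^r(\Delta^u)$. Lemma \ref{lem:hol} defines injective maps $H_w:T\to\Lambda^kE^u_w$, given by
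\begin{equation}\label{eq:series}
H_wX=X+\sum_{l\geq1}B_{0,l-1}(w)\bigl(B_l(w)-B_l(v)\bigr)B_{0,l}(v)^{-1}X .
\end{equation}
Differentiate $B_{0,l}(w)$ by the Leibniz rule, and bound the undifferentiated blocks by Lemma \ref{lem:hol}(i). A differentiated factor in position $i$ contributes $O(e^{(\varepsilon-a)i})$, which is summable in $i$. So $B_{0,l}(w)$ is $O(e^{(\chi+\varepsilon)l})$ in every $C^r$ norm, and the $l$-th term of (\ref{eq:series}) is $O(e^{(2\varepsilon-a)l})$ in every $C^r$ norm.

Thus $\sigma(w)=(H_w\otimes H_w)\sigma$ is smooth and nowhere zero. It lies in $V_k(E^u)$, because $H_w$ is a limit of restrictions of $k$-th exterior powers of linear maps. Define $\Delta^s$ and $\tau(\cdot)$ in the same way from $v'$ and $\tau$.

It remains to check orthogonality. In the universal cover, let $w\in\Delta^u$ and $\phi_tw\in h\Delta^s$. For the metric $g_j$, let $w_j$ be the tangent vector to $\gamma_h$ on the strong unstable leaf of $v_j$. By (\ref{eq:K}), the leaf distance from $v_j$ to $w_j$ and the values $G(v_j)$, $G(w_j)$ are bounded independently of $j$. The same holds on the stable side. By (\ref{eq:asym}), every limit point of $(w_j)$ lies on the strong unstable leaf of $v$, and its geodesic is forward asymptotic to $h\gamma_{v'}$. So $w_j\to w$, and the asymptotic frames converge as well.

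By (\ref{eq:B}), the constant $K$ of Lemma \ref{lem:hol} is bounded along the sequence. The convergence in item (ii) of that lemma is therefore uniform in $j$, and $H^u\sigma_j\to\sigma(w)$. Likewise $H^s(h\tau_j)$ tends to the value at $\phi_tw$ of the section $h\tau(\cdot)$. Passing to the limit in (\ref{eq:rel}) finishes the proof.
\end{proof}

\subsection{Removing orthogonal pairs}

We use Franks' lemma in the following form, which is proved in \cite[Proposition 2.2 and Section 3]{lazrag} by first order controllability.

\begin{lemma}\label{lem:franks}
Let $g$ be a smooth metric and let $\gamma$ be a short embedded geodesic arc. Assume that $R(\cdot,\dot\gamma)\dot\gamma$ has distinct eigenvalues on $\dot\gamma^\perp$ at some interior point. Fix a neighborhood of $\gamma$ and a $C^\infty$ neighborhood of $g$. Every symplectic map close enough to the linearized Poincar\'e map along $\gamma$ is the linearized Poincar\'e map of a metric $e^fg$ in the given neighborhood of $g$. Here $f$ is supported in the given neighborhood of $\gamma$, and $f$ and $df$ vanish along $\gamma$.
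\end{lemma}

The assumption on the eigenvalues can always be achieved by a first perturbation of the same kind. Indeed, such a perturbation changes the curvature operator by $-\frac12\mathrm{Hess}f$.

The next lemma reduces our problem to finitely many parameters. It is in the spirit of the normal forms for contractions (see \cite{gk}). Let $\mathbb B$ be the closed unit ball of $\R^m$. For an embedding $c:\mathbb B\to\mathbb B$ and a map $\sigma:\mathbb B\to V_k(\R^m)$, set $(c^*\sigma)(x)=Dc(x)^{-1}\cdot\sigma(c(x))$.

\begin{lemma}\label{lem:fin}
Let $c:\mathbb B\to\mathbb B$ be a smooth embedding with $c(0)=0$ and $|Dc|<1$. There is a finite dimensional space $P(c)$ of continuous maps $\mathbb B\to V_k(\R^m)$ with the following property. Let $c_j:\mathbb B\to\mathbb B$ be smooth embeddings fixing $0$ which tend to $c$ in $C^\infty$. Let $\sigma_0$ be smooth with $\sigma_0(0)\neq0$, and let $\sigma_{j+1}=c_j^*\sigma_j$. Then suitable scalar multiples of a subsequence of $(\sigma_j)$ converge uniformly to a nonzero element of $P(c)$.
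\end{lemma}

\begin{proof}
Choose $q<1<b_0$ such that $|Dc|<q$ and $Dc^{\pm1}$ acts on $V_k(\R^m)$ with norm less than $b_0$. Choose an integer $r$ with $4b_0^2q^r\leq1$. After discarding finitely many terms, the same bounds hold for the $c_j$.

Let $P(c)$ be the space of all maps $\bar\sigma_0$ for which there is a sequence $(\bar\sigma_l)_{l\geq0}$ with
$$
\bar\sigma_l=c^*\bar\sigma_{l+1},\qquad\|\bar\sigma_l\|_{C^{r-1,1}}=O\bigl((2b_0)^l\bigr).
$$
If the $(r-1)$-jet of $\bar\sigma_0$ at $0$ vanishes, then so does that of each $\bar\sigma_l$, and
$$
|\bar\sigma_0(x)|\leq b_0^l\,|\bar\sigma_l(c^l(x))|=O\bigl((2b_0^2q^r)^l\bigr)\longrightarrow0 .
$$
So $P(c)$ is finite dimensional.

Let $\|\cdot\|_r$ be the sum of the supremum norms of the derivatives of order at most $r$, viewed as multilinear maps. The chain rule gives
$$
\|\sigma_{j+1}\|_r\leq b_0q^r\|\sigma_j\|_r+C\|\sigma_{j+1}\|_{r-1}.
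$$
Here we used that the lower order terms involve $\sigma_j$ only on $c_j(\mathbb B)$, where it is recovered from $\sigma_{j+1}$ with uniform bounds.

Since $|\sigma_j(0)|\geq b_0^{-j}|\sigma_0(0)|$, the sequence $(2b_0)^j\|\sigma_j\|_r$ is unbounded. So there are infinitely many $j$ such that $\|\sigma_{j-l}\|_r\leq(2b_0)^l\|\sigma_j\|_r$ for all $l\leq j$. For these $j$, the inequality above gives $\|\sigma_j\|_r\leq2C\|\sigma_j\|_{r-1}$. By the Arzel\`a--Ascoli theorem, along a subsequence each $\sigma_{j-l}/\|\sigma_j\|_r$ converges in $C^{r-1}$ to a map $\bar\sigma_l$. Then $\bar\sigma_0\in P(c)$ and $\bar\sigma_0\neq0$.
\end{proof}

\begin{proposition}\label{prop:dense}
The smooth metrics with no orthogonal pair of any degree are dense in $\cR(M)$.
\end{proposition}

\begin{proof}
We start from a smooth metric $g\in\cR(M)$ and a closed orbit $p$. Let $f$ be the return map to a small section at a point of $p$. Choose smooth coordinates $(x,y)\in\mathbb B\times\mathbb B$ on the section, in which $f$ is $C^1$-close to a linear map and the local unstable and stable manifolds are $\mathbb B\times\{0\}$ and $\{0\}\times\mathbb B$. We may assume that the restrictions $c^u$ of $f^{-1}$ and $c^s$ of $f$ to these manifolds satisfy the assumptions of Lemma \ref{lem:fin}. For each degree $k$ we obtain spaces $P^u_k=P(c^u)$ and $P^s_k=P(c^s)$.

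If the section is small, there is a nonempty open set $O\subset M$ which is not met by the geodesic segments defining $f^{\pm1}$ on $\mathbb B\times\mathbb B$. Perturbations supported in $O$ change neither $f$ nor the spaces $P^u_k,P^s_k$.

Call \emph{homoclinic segment} an orbit segment from a point $(x,0)$ to a point $(0,y)$, with $x,y$ nonzero and interior to $\mathbb B$. Let $F$ be the transition map of the section along it. Since the flow is Anosov, $F(\mathbb B\times\{0\})$ is transverse to $\{0\}\times\mathbb B$ at $(0,y)$. So $DF$, followed by the symplectic pairing with $\{0\}\times\R^m$, defines an isomorphism $\psi:\R^m\to(\R^m)^*$.

\emph{Step 1: the relation along homoclinic segments.} Suppose that there is an orthogonal pair of degree $k$. Since $\Gamma$-orbits are dense in the boundary of $\widetilde M$, the disc $\Delta^u$ meets the weak stable leaf of $p$. By the inclination lemma, pieces of $\Delta^u$ flow onto graphs $\Delta^u_j$ over $x\in\mathbb B$ which tend to $\mathbb B\times\{0\}$ in $C^\infty$ and satisfy $f^{-1}(\Delta^u_{j+1})\subset\Delta^u_j$.

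In the coordinate $x$, these inclusions are maps $c_j\to c^u$ fixing $0$. The transported section becomes a sequence of tensor fields with $\sigma_{j+1}=c_j^*\sigma_j$. Lemma \ref{lem:fin} provides a nonzero limit $\bar\sigma\in P^u_k$. In the same way, $\Delta^s$ provides graphs $\Delta^s_j$ and a nonzero limit $\bar\tau\in P^s_k$.

Consider any homoclinic segment. By transversality, $F(\Delta^u_j)$ meets $\Delta^s_{j'}$ near $(0,y)$ when $j,j'$ are large. The transported tensors are orthogonal at that point. In the limit,
\begin{equation}\label{eq:hom}
\bigl\langle\bar\tau(y),\psi\cdot\bar\sigma(x)\bigr\rangle=0 .
\end{equation}
This step applies to $g$ and to every small smooth perturbation of $g$ supported in $O$.

\emph{Step 2: choice of the segments.} Let $O^-,O^+\subset\mathbb B$ be nonempty open sets. There are homoclinic segments with $x\in O^-$ and $y\in O^+$ that pass over $O$, and they can be found on infinitely many distinct orbits. To see this, fix a homoclinic orbit that passes over $O$, which exists since homoclinic orbits are dense. By the inclination lemma, the forward images of $O^-\times\{0\}$ accumulate on the unstable manifold of $p$. So parts of them follow the chosen orbit and return near $p$. These parts accumulate again on the unstable manifold, and cross the backward images of $\{0\}\times O^+$. The number of turns around $p$ can be made arbitrarily large.

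Let $N_0=\max_k(\dim P^u_k+\dim P^s_k)$. The unit spheres of $P^u_k$ and $P^s_k$ are compact. So we can choose finitely many homoclinic segments, with data $(x_i,y_i,\psi_i)_{1\leq i\leq I}$, which pass over $O$, lie on distinct orbits, and have the following property:
\begin{quote}
for every $k$ and all nonzero $\bar\sigma\in P^u_k$, $\bar\tau\in P^s_k$, there are more than $N_0$ indices $i$ with $\bar\sigma(x_i)\neq0$ and $\bar\tau(y_i)\neq0$.
\end{quote}

\emph{Step 3: the perturbation.} The reverse of an orbit homoclinic to $p$ is homoclinic to the reverse of $p$, which differs from $p$. So the projections of our segments to $M$ meet themselves and each other at finitely many points. Choose disjoint small balls in $O$, the $i$-th of which meets the union of the segments in a single arc of the $i$-th segment.

Apply Lemma \ref{lem:franks} in each ball, after making the eigenvalues distinct. The segments and the points $x_i,y_i$ are unchanged. We obtain smooth metrics, as close to $g$ as we wish, for which $(\psi_i)_i$ fills a nonempty open subset of $\mathrm{Iso}(\R^m,(\R^m)^*)^I$, a space of dimension $Im^2$.

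Fix $k$. Consider the semialgebraic set of all triples $(\bar\sigma,\bar\tau,(\psi_i)_i)$, with $\bar\sigma\in P^u_k$ and $\bar\tau\in P^s_k$ nonzero, such that (\ref{eq:hom}) holds for every $i$. Since $V_k$ is irreducible, the $i$-th equation is a nontrivial polynomial equation in $\psi_i$ whenever $\bar\sigma(x_i)\neq0$ and $\bar\tau(y_i)\neq0$. For fixed $(\bar\sigma,\bar\tau)$ there are more than $N_0$ such equations, in separate variables. The set therefore has dimension at most $N_0+Im^2-(N_0+1)<Im^2$, and its projection to the space of the $(\psi_i)_i$ is nowhere dense.

Choose a perturbation for which $(\psi_i)_i$ avoids these projections for all $k$. By Step 1, it has no orthogonal pair.
\end{proof}

\subsection{End of the proof}

By Propositions \ref{prop:limit} and \ref{prop:dense}, each $\mathcal F_{k,N}$ is nowhere dense in $\cU$. Every metric in $\cU$ with a multiple exponent lies in $\mathcal F_{k,N}$ for some integers $k,N$. The space $\cR(M)$ is a second countable Baire space, so it is covered by countably many neighborhoods $\cU$. Hence the spectrum is simple on a residual subset of $\cR(M)$.

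Each function
$$
g\longmapsto\lambda_1(g)+\cdots+\lambda_k(g)=\inf_{l\geq1}\frac1l\int\log|B_{0,l}|\,d\mu
$$
is an infimum of continuous functions, hence upper semicontinuous. Its points of continuity form a residual set. So there is a residual set of metrics at which the exponents are both distinct and continuous. Each of these metrics has a neighborhood on which the gaps are bounded away from zero. The union of these neighborhoods is the required open and dense set. \qed

\section{Proof of Theorem 1.2}

Let $g$ belong to the open and dense set of Theorem \ref{thm1}. Its Oseledets splitting is a sum of $2m$ lines, so it is not trivial. Suppose that it is dominated along a set of orbits of positive measure. Since $\mu$ is ergodic and has full support, one of these orbits is dense. A dominated splitting along an orbit extends continuously to its closure (see \cite{bv}). Hence
\begin{equation}\label{eq:lines}
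E^u=E_1\oplus\cdots\oplus E_m
\end{equation}
for continuous invariant line bundles $E_i$ over $SM$.

The map $J\mapsto J(0)$ identifies $E^u_v$ with $v^\perp$. So the restriction of $E^u$ to a fiber of $SM$ is the tangent bundle of the sphere $S^m$. As $m\geq2$, every line bundle on $S^m$ is trivial, and (\ref{eq:lines}) implies that $S^m$ is parallelizable. By the theorem of Bott, Milnor and Kervaire (see \cite{bm}), $m$ equals $3$ or $7$. This proves (i). When $m$ is even, the Euler class of $S^m$ is nonzero, which excludes every nontrivial continuous splitting of $E^u$, as stated in the introduction.\\

To prove (ii), we may now assume that $m\geq3$. Let $g_0$ have curvature $-1$, and take a prime closed geodesic, of length $\ell$. Its linearized Poincar\'e map acts on $E^u$ as $e^\ell A$, with $A$ orthogonal. Since $m\geq3$, the matrix $A$ has either a nonreal eigenvalue or a repeated eigenvalue $\pm1$. In both cases it is a limit of matrices with a nonreal eigenvalue.

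By \cite[Theorem 1.1]{lrr}, with no assumption on the curvature, every symplectic map close to the linearized Poincar\'e map is realized by a $C^2$-small perturbation of the metric that preserves the geodesic. So there is a metric in $\cR(M)$ with a closed geodesic whose linearized Poincar\'e map has a nonreal eigenvalue on $E^u$. This property holds on a $C^2$-open set of metrics, and it excludes (\ref{eq:lines}). The intersection of this open set with the set of Theorem \ref{thm1} is open, nonempty, and contained in $\mathcal N(M)$. \qed

\end{document}
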